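# An Optimal and Estimable Learning Bound under Covariate and Concept Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Transport-based learning bounds control the target error of a Lipschitz model by its source error and the cost of moving one distribution onto the other. We show that such bounds can be loose by an arbitrary factor for absolute and squared error, whichever coupling is used. We therefore transport pieces of the loss function instead of probability mass. The resulting bound holds in the full generality of the covariate and concept shift bound of Chen and Xia. It never exceeds their bound or the joint Wasserstein bound. For bounded scalar outputs it is optimal on every instance: for every continuous integrable loss and every pair of domains, some Lipschitz hypothesis attains it. For Lipschitz losses, one minimum cut computes this bound to any prescribed accuracy. It is estimable at the rate $N^{-1/d}$ in covariate dimension $d>2$, with no assumption on the conditional label distributions. For compact vector outputs the bound is attained by a stochastic Lipschitz hypothesis, and the best constant for deterministic hypotheses is NP-hard to approximate.

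## 1 Introduction

A model trained on a source domain is often deployed on a target domain with a different distribution. The covariates may change (X shift), and so may the law of the label given the covariate (Y|X shift). Learning bounds state how much error these changes can add.

Ben-David et al. (2010) measured X shift by the $\mathcal H$-divergence, and Zhao et al. (2019) added an explicit Y|X term. Redko et al. (2017) and Shen et al. (2018) used the Wasserstein distance between covariate distributions, while Courty et al. (2017) transported joint distributions. Chen and Xia (2025) combined both shifts through entropic optimal transport, covering stochastic labels and general Lipschitz losses. Their later version (Chen and Xia, 2026) has the same bound. In another line of work, Mohri and Muñoz Medina (2012) and Awasthi et al. (2023) use the labeled discrepancy, the largest error gap over a hypothesis class. This is the best possible constant by definition. For Lipschitz hypotheses, however, it is a non-convex maximization over a function space, and the transport bounds only estimate it from above.

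Two problems remain.

- **Tightness.** The transport bounds see the loss only through its Lipschitz constants. They charge for differences between the domains that no hypothesis can turn into error.
- **Estimability.** The guarantee for Chen and Xia's Y|X estimator requires smooth conditional distributions, and it contains a non-vanishing bias under label noise. Without regularity assumptions, their Y|X shift has no uniformly consistent estimator (Proposition 4.1).

Our key observation is that a labeled point $(x,y)$ affects the error only through its loss curve $t\mapsto\ell(y,t)$. A coupling must move this curve whole. We allow curves to be added, cancelled and cut into pieces, with each piece sent to its own destination. For scalar outputs this closes the entire gap between transport bounds and the labeled discrepancy.

**Contributions.**

- We prove a learning bound that is never worse than Chen and Xia's. It is optimal for bounded scalar outputs and for coordinate-wise losses (Theorem 3.2). In the scalar case it is an explicit matching problem (Theorem 3.3). The improvement can be an arbitrarily large factor (Proposition 5.1).
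- We show that dimension one is the exact limit. On every convex output space of higher dimension, the optimal constant is NP-hard to approximate for some Lipschitz loss (Theorem 3.5).
- We give an estimator with no residual bias from label noise and a rate that is minimax up to logarithms (Theorem 4.2), together with a minimum-cut algorithm (Theorem 4.3).

Several of our tools come from optimization. Replacing a function by its subgraph to obtain a cut problem is due to Ishikawa (2003); see also Picard (1976) and Pock et al. (2010). Rounding by a common quantile is used by Bach (2019). On a finite covariate space, our duality is a form of the local-polytope duality for Markov random fields (Werner, 2007; Bauermeister et al., 2021; Kenis et al., 2023). We prove it for arbitrary distributions on Polish spaces and derive its consequences for learning under shift.

Section 2 gives the preliminaries. Section 3 presents the bound and Section 4 its estimation. Section 5 compares the bounds on examples. All proofs are in the appendix.

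## 2 Preliminary

### 2.1 Problem Setup

The covariate space $(\mathcal X,\rho)$, the label space $(\mathcal Y,\rho_{\mathcal Y})$ and the output space $(\mathcal Y',\rho')$ are Polish. The loss $\ell:\mathcal Y\times\mathcal Y'\to\mathbb R$ is measurable. The source and target distributions on $\mathcal X\times\mathcal Y$ are $\mathcal D^S$ and $\mathcal D^T$. The source error of $h:\mathcal X\to\mathcal Y'$ is $\epsilon_S(h)=\int\ell(y,h(x))\,d\mathcal D^S$, and $\epsilon_T(h)$ is defined in the same way.

**Stochastic and deterministic hypotheses.** A stochastic hypothesis is a Markov kernel $\kappa$ from $\mathcal X$ to $\mathcal Y'$. We write $\kappa_xf=\int f\,d\kappa_x$ and $\epsilon_S(\kappa)=\int\kappa_x\ell(y,\cdot)\,d\mathcal D^S$, and likewise for the target. A map $h$ is identified with the kernel $\delta_{h(x)}$. We call $\kappa$ *admissible* if both errors converge absolutely.

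Fix $L_h>0$. Let $\mathcal H$ be the set of admissible $L_h$-Lipschitz maps. Let $\mathcal K\supseteq\mathcal H$ be the set of admissible kernels such that, for all $x,x'$, some coupling of $\kappa_x$ and $\kappa_{x'}$ is concentrated on
$$R_{x,x'}=\{(t,t'):\rho'(t,t')\le L_h\,\rho(x,x')\}.$$
For $\lambda\ge0$ put
$$\nu=\mathcal D^T-\lambda\mathcal D^S,\qquad \Phi_\lambda(\kappa)=\epsilon_T(\kappa)-\lambda\epsilon_S(\kappa),\qquad D_\lambda=\sup_{h\in\mathcal H}\Phi_\lambda(h).$$
Thus $D_1$ is the one-sided labeled discrepancy of $\mathcal H$.

We call the problem *regular* if $\mathcal Y'$ is compact, every $\ell(y,\cdot)$ is continuous, and $\max_t|\ell(y,t)|$ is integrable in both domains. No continuity in the label is required.

### 2.2 Existing Learning Bound with Distribution Shift

For $\beta\ge0$, let $\gamma^*$ minimize $\int\rho\,d\gamma+\beta\,\mathrm{KL}(\gamma\,|\,\mathcal D_X^S\otimes\mathcal D_X^T)$ over couplings of the covariate marginals, and let $S_{Cov}$ be the minimum. Put
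$$S_{Cpt}^{\gamma^*}=\int W_1\big(\mathcal D^S_{Y|X=x},\mathcal D^T_{Y|X=x'}\big)\,d\gamma^*(x,x').$$

**Theorem 2.1 (Existing Bound; Chen and Xia, 2025).** *Suppose that*
$$|\ell(y,t)-\ell(y',t')|\le L_\ell\,\rho_{\mathcal Y}(y,y')+L'_\ell\,\rho'(t,t').\tag{1}$$
*Then every $h\in\mathcal H$ satisfies $\epsilon_T(h)\le\epsilon_S(h)+L_hL'_\ell S_{Cov}+L_\ell S_{Cpt}^{\gamma^*}$.*

**Remark (Limitations of Theorem 2.1).** This bound comes from one particular coupling of $\mathcal D^S$ and $\mathcal D^T$. Optimizing over all couplings $\Pi$, in the spirit of Courty et al. (2017), replaces the two shift terms by
$$W_{joint}=\inf_\Pi\int\big[L_hL'_\ell\,\rho(x,x')+L_\ell\,\rho_{\mathcal Y}(y,y')\big]\,d\Pi .$$
This constant must still serve every loss satisfying (1). Section 5 shows that even the best coupling, with a cost fitted to the given loss, can be far from $D_1$.

### 2.3 Transport along a Relation

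We use the following classical result (Strassen, 1965; Villani, 2003, Theorem 1.27). It is usually stated with closed sets $K$, and compact sets suffice by inner regularity.

**Theorem 2.2 (Strassen).** *Let $\mu,\mu'$ be finite measures of equal mass on a Polish space $Z$, and let $R\subsetneq Z\times Z$ be closed. Write $R(K)=\{z':(z,z')\in R\text{ for some }z\in K\}$. Then, with $\gamma$ ranging over the couplings of $\mu$ and $\mu'$,*
$$\mu(Z)-\sup_\gamma\gamma(R)=\sup_{K\text{ compact}}\big[\mu(K)-\mu'(R(K))\big].$$

## 3 Theoretical Results

### 3.1 Definition of the Loss Shift

**Definition 3.1 (Loss Shift).** Let $\Psi$ be a real functional on admissible kernels. A *loss transport plan* for $\Psi$ consists of a finite measure space $(\Omega,\pi)$, measurable points $x_\omega,x'_\omega\in\mathcal X$, jointly measurable curves $u_\omega,v_\omega:\mathcal Y'\to\mathbb R$, and an integrable real function $c_\omega$, subject to two conditions.

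- **Balance.** For every admissible $\kappa$, Lipschitz or not,
$$\Psi(\kappa)=\int\kappa_{x'_\omega}v_\omega\,d\pi-\int\kappa_{x_\omega}u_\omega\,d\pi,$$
and both double integrals converge absolutely.
- **Cost.** $v_\omega(t')-u_\omega(t)\le c_\omega$ for all $(t,t')\in R_{x_\omega,x'_\omega}$.

Let $\mathsf S(\Psi)$ be the infimum of $\int c\,d\pi$ over all plans. The *loss shift* is $S_\lambda=\mathsf S(\Phi_\lambda)$.

**Remark.** Each $\omega$ pairs a piece $u_\omega$ of loss at $x_\omega$ with a piece $v_\omega$ at $x'_\omega$. Balance takes the place of the marginal constraints of a coupling: the pieces must add up to the net loss curve at each covariate. If $v_\omega$ is $b_\omega$-Lipschitz, the cost condition holds with
$$c_\omega=L_h\,b_\omega\,\rho(x_\omega,x'_\omega)+\sup_t\,[v_\omega(t)-u_\omega(t)],$$
which is an X term plus a Y|X term. The definition involves only the joint distributions, so support mismatch causes no ambiguity.

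### 3.2 Optimal Learning Bound

**Theorem 3.2 (Optimal Learning Bound).** *Let $\lambda\ge0$.*

*(i) For every loss and every $h\in\mathcal K$, in particular for every $h\in\mathcal H$,*
$$\epsilon_T(h)\le\lambda\,\epsilon_S(h)+S_\lambda.\tag{2}$$

*(ii) Under the assumptions of Theorem 2.1, for every $\beta\ge0$,*
$$S_1\le W_{joint}\le L_hL'_\ell S_{Cov}+L_\ell S_{Cpt}^{\gamma^*}.$$

*(iii) If the problem is regular, some $\kappa\in\mathcal K$ attains equality in (2).*

*(iv) If the problem is regular and $\mathcal Y'=[0,1]$, some deterministic $h\in\mathcal H$ attains equality in (2). Hence $S_\lambda=D_\lambda$. The same holds for regular problems on $\mathcal Y'=[0,1]^k$ with the sup norm when $\ell(y,t)=\sum_{a=1}^k\ell_a(y,t_a)$.*

**Remark.** Equality in (iv) holds for the given loss and the given domains. Neither is chosen adversarially, and the loss need not be convex. After rescaling, (iv) covers bounded regression and binary classification. It also covers multi-output squared error, the Brier score, and multi-label and one-versus-all losses, when the output coordinates range independently and each is $L_h$-Lipschitz.

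For $\mathcal Y'=\mathbb R$, assume (1) and finite first moments. Then the optimal constant is the increasing limit of the loss shifts for the output spaces $[-M,M]$. This follows by clipping $h$ and using dominated convergence.

For scalar outputs, step functions are the only pieces needed. Suppose that each $\ell(y,\cdot)$ is right-continuous and of bounded variation on $[0,1]$, with Stieltjes measure $\ell(y,ds)$. Suppose also that $|\ell(y,0)|$ and the total variation are integrable in both domains. On $Z=\mathcal X\times(0,1]$ define a signed measure and an order by
$$\sigma(A)=\iint\mathbf 1_A(x,s)\,\ell(y,ds)\,d\nu(x,y),\qquad (x,s)\preceq(x',s')\iff s'-s\ge L_h\rho(x,x').$$
Write $\sigma=\sigma^+-\sigma^-$ for the Jordan decomposition. A *matching* is a measure on $\{(z,z'):z\preceq z'\}$ whose first marginal is at most $\sigma^-$ and whose second marginal is at most $\sigma^+$. Let $\mathsf M$ be the supremum of the masses of matchings.

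**Theorem 3.3 (Explicit Form).** *Under these assumptions, with $0$ denoting the zero hypothesis,*
$$D_\lambda=S_\lambda=\Phi_\lambda(0)+\sigma^+(Z)-\mathsf M.$$

**Remark.** Raising the prediction at $x'$ past the level $s'$ adds $\sigma(dx',ds')$ to the error gap. The Lipschitz constraint then forces the prediction at $x$ past every level $s$ with $(x,s)\preceq(x',s')$. Matched gains are therefore cancelled, and the theorem says that all the remaining gain can be collected. For $\ell(y,t)=t$, $\lambda=1$ and $L_h\operatorname{diam}\mathcal X\le1$, the common value is $L_hW_1(\mathcal D^S_X,\mathcal D^T_X)$. In this sense the theorem extends Kantorovich–Rubinstein duality to nonlinear and discontinuous losses.

The free parameter $\lambda$ also allows a comparison with bounds that are not additive.

**Corollary 3.4 (Relationship to Other Bounds).** *In the setting of Theorem 3.2(iv) or Theorem 3.3, suppose that $\epsilon_T(h)\le\psi(\epsilon_S(h))$ for all $h\in\mathcal H$. Here $\psi$ is concave and nondecreasing on an interval $I$ containing the source errors, and may depend on the loss and the domains. Then, for every $s$ in the interior of $I$,*
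$$\inf_{\lambda\ge0}\,(\lambda s+S_\lambda)\le\psi(s).$$

**Remark.** This includes every bound on $\mathcal H$ of the form "source error plus a shift term independent of $h$". It also includes density-ratio and Rényi-divergence bounds (Mansour et al., 2009). Bounds that use further information about $h$ are outside the comparison.

### 3.3 Limits for Vector Outputs

**Theorem 3.5 (Hardness beyond One Dimension).** *Let $\mathcal Y'$ be a compact convex set with nonempty interior in a normed space of finite dimension at least two. There are constants $L_h,c>0$ and a loss on five labels, satisfying (1), with the following properties.*

*(i) Given a finite metric space $\mathcal X$ and two distributions, it is NP-hard to distinguish $D_1\le0$ from $D_1\ge c$.*

*(ii) For some finite instance, $S_1>D_1$.*

*Both statements also hold for the absolute error $\|y-t\|_1$ with $\mathcal Y=\mathbb R^2$ and the Euclidean square $\mathcal Y'=[-1,1]^2$.*

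**Remark.** Unless P = NP, no bound computable in polynomial time is optimal for all vector-output problems, even up to a multiplicative factor. Some restriction on the output space, as in Theorem 3.2(iv), is therefore unavoidable.

## 4 Estimation of the Learning Bound

As in Chen and Xia (2025), we observe independent labeled i.i.d. samples of sizes $N_S,N_T\ge2$ from the two domains.

### 4.1 Estimation of the Loss Shift

We first record why the existing bound needs assumptions on the conditional distributions.

**Proposition 4.1 (Non-Estimability of the Existing Y|X Shift).** *Let $\mathcal X=[0,1]$ and $\mathcal Y=\{0,1\}$, with uniform covariates in both domains. For all sample sizes, every estimator of $S_{Cpt}^{\gamma^*}$ has worst-case expected absolute error at least $1/4$.*

Let $\hat S_\lambda$ be the loss shift of the two empirical distributions, viewed as measures on $\mathcal X\times\mathcal Y$.

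**Theorem 4.2 (Concentration Inequality for the Loss Shift).** *Let $\mathcal Y'$ be compact, let $0\le\ell\le B$, and let every $\ell(y,\cdot)$ be $L'_\ell$-Lipschitz. For $\delta\in(0,1)$ put*
$$\tau_\delta=B\sqrt{\tfrac12\big(\lambda^2/N_S+1/N_T\big)\log(1/\delta)}.$$

*(i) With probability at least $1-\delta$ we have $S_\lambda\le\hat S_\lambda+\tau_\delta$, and hence*
$$\epsilon_T(h)\le\lambda\epsilon_S(h)+\hat S_\lambda+\tau_\delta\qquad\text{for all }h\in\mathcal K.$$

*(ii) Suppose that $\mathcal X$ and $\mathcal Y'$ have diameter at most one and that $\mathcal Y'$ lies in a $k$-dimensional normed space. Suppose also that, for some $d>2$ and all $j\ge0$, the space $\mathcal X$ has a $2^{-j}$-net of size at most $A2^{jd}$. Then, with probability at least $1-2\delta$,*
$$|\hat S_\lambda-S_\lambda|\le\lambda\,r(N_S)+r(N_T)+\tau_\delta,\qquad r(N)=C\Big(\frac{k\log N}{N}\Big)^{1/d}.$$
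*For $\mathcal Y'=[0,1]$ one may take $r(N)=CN^{-1/d}$. The constant $C$ depends only on $A,d,B,L_h,L'_\ell$.*

**Remark.** The conditional label distributions are arbitrary, and the dimension of the label space does not appear. The exponent $1/d$ cannot be improved. Indeed, take a Euclidean cube of diameter one, $L_h=1$, absolute error, and all labels zero. Then $S_1=W_1(\mathcal D_X^S,\mathcal D_X^T)$. For $d\ge3$, every estimator of this distance from $N$ samples has worst-case error of order at least $(N\log N)^{-1/d}$ (Niles-Weed and Rigollet, 2022).

### 4.2 LossCut Algorithm

Let $\mathcal Y'=[0,1]$ and pool the $n=N_S+N_T$ observations $(x_i,y_i)$. Put $F_i(t)=\ell(y_i,t)/N_T$ for target points and $F_i(t)=-\lambda\ell(y_i,t)/N_S$ for source points. The empirical gap is $\hat\Phi_\lambda(h)=\sum_iF_i(h(x_i))$.

**Algorithm 1 (LossCut).** *Input:* the samples, $\ell$, $L_h$, $L'_\ell$, $\lambda$, and an integer $m\ge1$.

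1. For $i\le n$ and $1\le a\le m$, create a node $(i,a)$ of weight $F_i(a/m)-F_i((a-1)/m)$.
2. Put $k_{ij}=\lceil mL_h\rho(x_i,x_j)\rceil$. Add the arcs $(i,a)\to(i,a-1)$ and, for $j\ne i$, $(i,a)\to(j,a-k_{ij})$, whenever the end node exists.
3. Among node sets that no arc leaves, find one of maximum weight. This is one minimum cut (Picard, 1976). Let $a_i$ be the number of its nodes with first coordinate $i$.
4. *Return* $U=\sum_iF_i(a_i/m)+(1+\lambda)L'_\ell/(2m)$. Also return the hypothesis $\hat h$ obtained by clipping $\frac1{2m}+\min_j\{a_j/m+L_h\rho(x,x_j)\}$ to $[0,1]$.

**Theorem 4.3 (Correctness of LossCut).** *If every $\ell(y,\cdot)$ is $L'_\ell$-Lipschitz, then $\hat h$ is $L_h$-Lipschitz and*
$$\hat\Phi_\lambda(\hat h)\le\hat S_\lambda\le U\le\hat\Phi_\lambda(\hat h)+(1+\lambda)L'_\ell/m.$$
*The graph has $nm$ nodes and at most $n^2m$ arcs.*

**Remark.** The algorithm returns the bound together with a hypothesis that shows it is tight on the sample. It uses the covariates only through their pairwise distances. For coordinate-wise losses it is run once per coordinate.

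## 5 Examples

The smallest pointwise cost available to a coupling of labeled points is
$$c_\ell\big((x,y),(x',y')\big)=\sup_{(t,t')\in R_{x,x'}}\big[\ell(y',t')-\ell(y,t)\big].$$
Let $W_\ell$ be the optimal transport cost from $\mathcal D^S$ to $\mathcal D^T$ for $c_\ell$. Under (1), $W_\ell$ is at most $W_{joint}$, and hence at most the shift term of Theorem 2.1.

**Proposition 5.1 (Separation from Coupling Bounds).** *Let $\mathcal X=\mathcal Y=\mathcal Y'=[0,1]$ and $L_h=1$.*

*(i) For absolute error and every integer $m\ge1$, there are domains with $S_1\le1/m^2$ and $W_\ell\ge1/(2m)$.*

*(ii) For squared error and every $\eta\in(0,1)$, there are domains with $S_1\le4\eta$ and $W_\ell\ge1/9$.*

*In both cases the two domains share one deterministic labeling function.*

In these examples many loss curves nearly cancel when added, although no two of them do. A coupling compares curves in pairs and so misses the cancellation.

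## 6 Conclusion

Transporting pieces of the loss gives a learning bound that improves on the covariate and concept shift bound under the same assumptions. For bounded scalar outputs it is attained on every instance. For Lipschitz losses it is also computable and estimable without smoothness of the concepts. For general vector outputs it is optimal only over stochastic hypotheses, and optimality over deterministic ones is NP-hard. Like the bound it improves, its estimation uses labeled target data. Our results are theoretical, and we have not evaluated LossCut experimentally.

## Appendix A Proofs for Section 3

### A.1 Proof of Theorem 3.2

**Part (i).** Take a plan for $\Psi$ and let $\kappa\in\mathcal K$. Integrate the cost condition against a coupling of $\kappa_{x_\omega}$ and $\kappa_{x'_\omega}$ concentrated on $R_{x_\omega,x'_\omega}$. This gives $\kappa_{x'_\omega}v_\omega-\kappa_{x_\omega}u_\omega\le c_\omega$ for almost every $\omega$. By balance,
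$$\Psi(\kappa)\le\mathsf S(\Psi)\qquad(\kappa\in\mathcal K).\tag{3}$$
Now take $\Psi=\Phi_\lambda$.

**Part (ii).** Let $\Pi$ be a coupling of $\mathcal D^S$ and $\mathcal D^T$ of finite cost. Take $\pi=\Pi$, and for $\omega=((x,y),(x',y'))$ put
$$u_\omega=\ell(y,\cdot),\qquad v_\omega=\ell(y',\cdot),\qquad c_\omega=L_hL'_\ell\rho(x,x')+L_\ell\rho_{\mathcal Y}(y,y').$$
Balance follows from the marginals of $\Pi$, and the cost condition follows from (1). Hence $S_1\le W_{joint}$.

Next choose optimal couplings of $\mathcal D^S_{Y|X=x}$ and $\mathcal D^T_{Y|X=x'}$ measurably in $(x,x')$ (Villani, 2009, Corollary 5.22). As in Chen and Xia (2026), integrate them against $\gamma^*$. The result is a coupling of $\mathcal D^S$ and $\mathcal D^T$ of cost $L_hL'_\ell\int\rho\,d\gamma^*+L_\ell S_{Cpt}^{\gamma^*}$. Relative entropy is nonnegative, so $\int\rho\,d\gamma^*\le S_{Cov}$.

**Part (iii).** All kernels are now admissible. We use the Riesz theorem in the following form: for a compact metric space $E$, a linear functional on $C(E)$ dominated by $f\mapsto\max f$ is a probability measure. Write $\nu=\varsigma|\nu|$ with $\varsigma\in\{\pm1\}$.

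*Step 1: a supporting functional.* For $x\in\mathcal X$ and $f\in C(\mathcal Y')$ let $e_{x,f}(\kappa)=\kappa_xf$. Let $V$ be the vector space spanned by $\Phi_\lambda$ and all the $e_{x,f}$.

The functional $e_{x,f}$ has a one-atom plan of cost $\max f$, with $x'=x$, $u=0$ and $v=f$. The functionals $\pm\Phi_\lambda$ have plans with $\pi=|\nu|$, $x'=x$, $u=0$, $v=\pm\varsigma\ell(y,\cdot)$ and $c=\max_t|\ell(y,t)|$. Plans can be scaled by nonnegative numbers and joined by disjoint union. Moreover, (3) applied to a constant hypothesis gives $\mathsf S>-\infty$. Therefore $\mathsf S$ is finite and sublinear on $V$.

By Hahn–Banach there is a linear $\Lambda\le\mathsf S$ on $V$ with $\Lambda(\Phi_\lambda)=S_\lambda$.

*Step 2: a kernel.* The map $f\mapsto\Lambda(e_{x,f})$ is linear and at most $\max f$. It is therefore a probability measure, which we call $\kappa_x$. For continuous $u,v$, a one-atom plan for $e_{x',v}-e_{x,u}$ gives
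$$\kappa_{x'}v-\kappa_xu\le\max_{R_{x,x'}}\,[v(t')-u(t)].$$
Applying this to $\pm(u,v)$ shows that the left side vanishes whenever $v(t')-u(t)$ vanishes on $R_{x,x'}$. So the left side defines a linear functional on a subspace of $C(R_{x,x'})$, dominated by the maximum.

Extend this functional by Hahn–Banach. The extension is a probability measure on $R_{x,x'}$ with marginals $\kappa_x$ and $\kappa_{x'}$. In particular $x\mapsto\kappa_xf$ is continuous for every continuous $f$. Thus $\kappa$ is a Markov kernel and $\kappa\in\mathcal K$.

*Step 3: its value.* Let $q_m(x)$ be the first nearest point to $x$ among the first $m$ terms of a dense sequence in $\mathcal X$. Define
$$\Psi_m(\kappa')=\int\kappa'_{q_m(x)}\ell(y,\cdot)\,d\nu(x,y).$$
This is a finite sum $\sum_ze_{z,f_z}$, where $f_z(t)=\int\mathbf 1\{q_m(x)=z\}\ell(y,t)\,d\nu$ is continuous. Hence $\Lambda(\Psi_m)=\Psi_m(\kappa)$. By Step 2 and dominated convergence, $\Psi_m(\kappa)\to\Phi_\lambda(\kappa)$.

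Let $w(y,r)=\max\{|\ell(y,t)-\ell(y,t')|:\rho'(t,t')\le r\}$. This is measurable, because it is upper semicontinuous as a function of $(\ell(y,\cdot),r)\in C(\mathcal Y')\times[0,\infty)$. The functional $\Phi_\lambda-\Psi_m$ has a plan with measure $|\nu|$, points $q_m(x)$ and $x$, curves $u=v=\varsigma\ell(y,\cdot)$, and $c=w(y,L_h\rho(x,q_m(x)))$. Its cost tends to zero by dominated convergence. Consequently
$$S_\lambda=\Lambda(\Phi_\lambda)\le\Lambda(\Psi_m)+\mathsf S(\Phi_\lambda-\Psi_m)\le\Phi_\lambda(\kappa)+o(1).$$
Together with (3), this gives $\Phi_\lambda(\kappa)=S_\lambda$.

**Part (iv).** The scalar case is the case $k=1$. For $\kappa\in\mathcal K$ and $p\in(0,1)$, let $h_p(x)$ be the vector of lower $p$-quantiles of the $k$ marginals of $\kappa_x$.

If two real random variables differ by at most $r$ almost surely, then so do their $p$-quantiles. Hence $h_p$ is $L_h$-Lipschitz for the sup norm. It is jointly measurable in $(p,x)$, being monotone in $p$ and continuous in $x$. For uniform $p$, each coordinate of $h_p(x)$ has the corresponding marginal of $\kappa_x$ as its law. Therefore
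$$\kappa_x\ell(y,\cdot)=\int_0^1\ell(y,h_p(x))\,dp.\tag{4}$$
For the kernel of part (iii), Fubini's theorem gives $\int_0^1\Phi_\lambda(h_p)\,dp=S_\lambda$. Since $\Phi_\lambda(h_p)\le S_\lambda$ for every $p$, equality holds for almost every $p$. ∎

### A.2 Proof of Theorem 3.3

We have $\ell(y,t)=\ell(y,0)+\int_{(0,t]}\ell(y,ds)$. By Fubini's theorem, every kernel satisfies
$$\Phi_\lambda(\kappa)=\Phi_\lambda(0)+\int_Z\kappa_x([s,1])\,d\sigma(x,s).\tag{5}$$
In particular $\Phi_\lambda(h)=\Phi_\lambda(0)+\sigma(G_h)$, where $G_h=\{(x,s)\in Z:s\le h(x)\}$.

*Upper bound.* Given a matching of mass $M$, build a plan from four parts.

- A matched pair $(x,s)\preceq(x',s')$ receives $u=\mathbf 1_{[s,1]}$, $v=\mathbf 1_{[s',1]}$ and $c=0$. The cost condition holds because $t'\ge s'$ and $(t,t')\in R_{x,x'}$ imply $t\ge s'-L_h\rho(x,x')\ge s$.
- The unmatched part of $\sigma^+$ at $(x,s)$ receives $x'=x$, $u=0$, $v=\mathbf 1_{[s,1]}$ and $c=1$.
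- The unmatched part of $\sigma^-$ at $(x,s)$ receives $x'=x$, $u=\mathbf 1_{[s,1]}$, $v=0$ and $c=0$.
- One further atom of mass one receives $u=0$ and $v\equiv c=\Phi_\lambda(0)$.

Balance is (5), and the total cost is $\Phi_\lambda(0)+\sigma^+(Z)-M$. Hence $S_\lambda\le\Phi_\lambda(0)+\sigma^+(Z)-\mathsf M$.

*Lower bound.* Add an isolated point $*$ to $Z$. Apply Theorem 2.2 to
$$\mu=\sigma^++\sigma^-(Z)\delta_*,\qquad \mu'=\sigma^-+\sigma^+(Z)\delta_*,\qquad R=\{(z',z)\in Z\times Z:z\preceq z'\}.$$
The restriction of a coupling to $R$ is a matching once its coordinates are exchanged. It therefore has mass at most $\mathsf M$, and we obtain
$$\sigma^+(Z)-\mathsf M\le\sup_{K\subset Z\text{ compact}}\big[\sigma^+(K)-\sigma^-(R(K))\big].$$
For compact $K\subset Z$ put
$$h_K(x)=\max\Big\{0,\ \max_{(x',s')\in K}\big(s'-L_h\rho(x,x')\big)\Big\},$$
with $h_\varnothing=0$. Then $h_K\in\mathcal H$. Since the inner maximum is attained, $G_{h_K}=R(K)\supseteq K$. Thus $\sigma(G_{h_K})\ge\sigma^+(K)-\sigma^-(R(K))$, and so
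$$\Phi_\lambda(0)+\sigma^+(Z)-\mathsf M\le D_\lambda.$$
Finally, $D_\lambda\le S_\lambda$ by (3). ∎

### A.3 Proof of Corollary 3.4

Let $\lambda\ge0$ be a supergradient of $\psi$ at $s$. Every $h\in\mathcal H$ satisfies $\epsilon_T(h)\le\psi(s)+\lambda(\epsilon_S(h)-s)$. Hence $S_\lambda=D_\lambda\le\psi(s)-\lambda s$. ∎

### A.4 Proof of Theorem 3.5

Let $\alpha(G)$ denote the independence number. There is $c_0>0$ for which the following problem is NP-hard. Given an $n$-vertex graph $G$, a proper colouring $\chi$ with colours $1,2,3$, and an integer $0\le K\le n$, distinguish $\alpha(G)\le K$ from $\alpha(G)\ge K+c_0n$.

Indeed, such a gap is NP-hard for graphs of maximum degree three (Berman and Karpinski, 1999). Subdividing each edge twice increases $\alpha$ by exactly the number of edges (Poljak, 1974) and multiplies $n$ by at most four. Give the old vertices colour 1 and the two new vertices on each edge colours 2 and 3.

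*Three reward functions.* Translate and rescale so that $\mathcal Y'$ contains the unit ball, and take $L_h=1$ in these units. We need unit vectors $a_1,a_2,a_3$ and Lipschitz functions $\phi_1,\phi_2,\phi_3$ on $\mathcal Y'$ with these properties:

- (a) $\phi_i\le1$, $\phi_i(a_i)=1$ and $\phi_i(0)=0$.
- (b) If $i\ne j$, $\phi_i(t)>0$ and $\phi_j(t')>0$, then $\|t-t'\|>1$.

Let $a_1$ maximize an auxiliary Euclidean norm over the unit ball, and put $a_2=-a_1$. Let $a_3$ be a unit vector that is Euclidean-orthogonal to $a_1$. The vectors $a_1\pm a_3$ have larger Euclidean norm than $a_1$, so they lie outside the unit ball. The three pairwise distances therefore exceed $1+2\theta$ for some $\theta\in(0,1)$. The functions $\phi_i(t)=(1-\|t-a_i\|/\theta)_+$ satisfy (a) and (b).

*The reduction.* Let $\mathcal X$ be the vertex set of $G$. Adjacent vertices are at distance 1, and other distinct vertices are at distance 2.

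For a 1-Lipschitz $h$, the set $\{x:\phi_{\chi(x)}(h(x))>0\}$ is independent by (b). Conversely, given an independent set, put $h(x)=a_{\chi(x)}$ on it and $h(x)=0$ elsewhere. This map is 1-Lipschitz. By (a),
$$\max_{h\in\mathcal H}\frac1n\sum_x\Big[\phi_{\chi(x)}(h(x))-\frac Kn\Big]=\frac{\alpha(G)-K}{n}.\tag{6}$$

Use the labels $0,\dots,4$ with the discrete metric. Put $\ell(0,\cdot)=0$, $\ell(4,\cdot)=1$, and $\ell(i,\cdot)=\phi_i$ for $i=1,2,3$. Both covariate distributions are uniform. The target label at $x$ is $\chi(x)$. The source label is 4 with probability $K/n$ and 0 otherwise. Then $D_1$ equals (6), which proves (i).

For (ii), take a triangle and $K=1$, so that $D_1=0$. The kernel $\kappa_x=\frac12(\delta_0+\delta_{a_{\chi(x)}})$ belongs to $\mathcal K$, because any two vertices can be coupled so that exactly one of them outputs 0. By (3), $S_1\ge\frac12-\frac13>0$.

*Absolute error.* On the Euclidean square take $a_1=(1,0)$, $a_2=(-1,0)$ and $a_3=(0,1)$. With $a_i^\perp$ a unit vector orthogonal to $a_i$, put
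$$\phi_i(t)=10\big[(\langle a_i,t\rangle-0.9)_+-|\langle a_i^\perp,t\rangle|\big].$$
Property (a) is immediate. If $\phi_i(t)>0$ then $\|t-a_i\|_1<0.1$, so (b) follows from $\sqrt2-0.2>1$.

The function $\phi_i-K/n$ is a linear combination, with bounded rational coefficients, of the functions $1$, $s$ and $|s-b|$. Here $s$ is a coordinate of $t$ and $b\in\{0,\pm0.9\}$. On $[-1,1]$,
$$1=|s-3|-|s-2|,\qquad 2s=|s+1|-|s-1|,\qquad |s-b|=\big(|s-b|-|s-1|\big)+1-s.$$
Each difference of absolute values here equals $\|y-t\|_1-\|y'-t\|_1$ for two labels that agree in the other coordinate.

It follows that $\phi_i(t)-K/n=\int\|y-t\|_1\,d\mu_i(y)$ for a finitely supported signed measure $\mu_i$ of total mass zero. Its positive part has mass at most an absolute integer $C_0$. Adding equal mass at the origin to both parts gives $\mu_i=C_0(Q_i-P_i)$ for probability measures $P_i,Q_i$.

Use $P_{\chi(x)}$ and $Q_{\chi(x)}$ as the source and target label distributions at $x$. Every error gap is then the previous one divided by $C_0$, and both claims follow. ∎

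## Appendix B Proofs for Sections 4 and 5

### B.1 Proof of Proposition 4.1

If the labels in both domains are fair coins independent of $x$, then $S_{Cpt}^{\gamma^*}=0$.

Now keep this source, and let the target label be a deterministic function that is constant on each of $M$ equal intervals. A fair coin is at $W_1$-distance $1/2$ from both $\delta_0$ and $\delta_1$. Hence $S_{Cpt}^{\gamma^*}=1/2$ for every such function.

Draw the $M$ values of the function by independent fair coins. Unless two target covariates fall in the same interval, the observed labels are independent fair coins. The averaged law of the data is therefore within total variation $N_T^2/M$ of its law in the first model. The expected error in the first model and the averaged expected error in the second add up to at least $\frac12(1-N_T^2/M)$. Let $M\to\infty$. ∎

### B.2 Proof of Theorem 4.2

Put $f_\kappa(x,y)=\kappa_x\ell(y,\cdot)\in[0,B]$. By Theorem 3.2(iii),
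$$S_\lambda=\max_{\mathcal K}\Phi_\lambda,\qquad \hat S_\lambda=\max_{\mathcal K}\hat\Phi_\lambda.$$
The class $\mathcal K$ is equicontinuous on a separable space. It thus has a countable subset that is dense for pointwise weak convergence, so all suprema below are measurable.

**Part (i).** Let $\kappa^*$ be a population maximizer. Then $\hat S_\lambda\ge\hat\Phi_\lambda(\kappa^*)$. The right side is a sum of independent terms and has mean $S_\lambda$. The squared ranges of the terms add up to at most $B^2(\lambda^2/N_S+1/N_T)$. Hoeffding's inequality gives the claim.

**Part (ii).** McDiarmid's inequality, with the same ranges, gives $\hat S_\lambda\le\mathbb E\hat S_\lambda+\tau_\delta$ with probability at least $1-\delta$. It remains to show that $\mathbb E\hat S_\lambda-S_\lambda\le\lambda r(N_S)+r(N_T)$. By symmetrization it suffices to prove, for any fixed $N$ points and independent random signs $\xi_i$, that
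$$\mathfrak R:=\frac1N\,\mathbb E\sup_{\kappa\in\mathcal K}\sum_{i=1}^N\xi_if_\kappa(x_i,y_i)\le\frac{r(N)}2.$$
We use a multiscale partition of $\mathcal X$, as in the analysis of empirical Wasserstein distances (Weed and Bach, 2019).

*One cell.* For a set $I$ of indices and $b>0$, we claim that
$$\mathbb E\sup_{\rho'(t,t')\le b}\ \sum_{i\in I}\xi_i\big[\ell(y_i,t')-\ell(y_i,t)\big]\le CL'_\ell\,b\sqrt{|I|\,k\log(e+1/b)}.\tag{7}$$
The vectors in brackets include zero and have entries at most $L'_\ell b$ in absolute value. The space $\mathcal Y'$ has an $\eta$-net of size at most $(1+2/\eta)^k$. So these vectors have a sup-norm cover of radius $2L'_\ell\eta$ and size at most $(1+2/\eta)^{2k}$. Dudley's entropy integral gives (7).

*All scales.* Let $\mathcal N_j$ be the given nets, with $\mathcal N_0=\{x_0\}$, and fix $J\ge0$. Let $q_J(x)$ be a point of $\mathcal N_J$ nearest to $x$. Recursively, let $q_{j-1}(x)$ be a point of $\mathcal N_{j-1}$ nearest to $q_j(x)$, with ties broken in a fixed order. Then
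$$f_\kappa(x,y)=f_\kappa(x_0,y)+\sum_{j=1}^J\big[f_\kappa(q_j(x),y)-f_\kappa(q_{j-1}(x),y)\big]+\text{remainder},$$
where the remainder is at most $L_hL'_\ell2^{-J}$ in absolute value.

The first term is a mixture of the functions $\ell(y,t)$. Subtract $\ell(y,t_0)$ for a fixed $t_0$, which does not change the expectation, and apply (7) with $b=1$. This term contributes at most $C\sqrt{k/N}$ to $\mathfrak R$.

On a cell $\{q_j=z\}$, both $q_j$ and $q_{j-1}$ are constant, and they are within $2^{1-j}$ of each other. Since $\kappa\in\mathcal K$, the $j$th bracket on this cell is a mixture of differences $\ell(y,t')-\ell(y,t)$ with $\rho'(t,t')\le L_h2^{1-j}$. The mixing measure is the same for all sample points in the cell, so (7) applies to the cell. By Cauchy–Schwarz, the square roots of the cell counts add up to at most $\sqrt{NA2^{jd}}$. Therefore
$$\mathfrak R\le C\Big[2^{-J}+N^{-1/2}\sum_{j=0}^J2^{j(d/2-1)}\sqrt{k(j+1)}\Big].\tag{8}$$

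If $k\log N\le N$, choose $2^{-J}$ within a factor two of $(k\log N/N)^{1/d}$. Then $J+1\le C\log N$, and since $d>2$ the sum is at most a constant times its last term. This gives the stated rate. If $k\log N>N$, use $\mathfrak R\le B$.

*Scalar outputs.* By (4), the supremum in $\mathfrak R$ may be taken over $\mathcal H$. The Rademacher contraction inequality gives
$$\mathfrak R\le\frac{L'_\ell}N\,\mathbb E\sup_{h\in\mathcal H}\sum_i\xi_ih(x_i).$$
Decompose $h$ over the same scales. A cell with index set $I$ at level $j$ now contributes at most $L_h2^{1-j}\,\mathbb E|\sum_{i\in I}\xi_i|\le L_h2^{1-j}\sqrt{|I|}$. So (8) holds without the factor $\sqrt{k(j+1)}$. Choose $2^{-J}$ within a factor two of $N^{-1/d}$. ∎

### B.3 Proof of Theorem 4.3

No arc leaves a node set exactly when the set has the form $\{(i,a):a\le b_i\}$ for integers $b_i\in\{0,\dots,m\}$ with $|b_i-b_j|\le k_{ij}$. Its weight is $\sum_i[F_i(b_i/m)-F_i(0)]$. Thus $(a_i)$ maximizes $\sum_iF_i(b_i/m)$ over these integer vectors. Call the maximum $V$. The Lipschitz constants of the $F_i$ add up to at most $(1+\lambda)L'_\ell$. Put $\zeta=(1+\lambda)L'_\ell/(2m)$.

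Given an $L_h$-Lipschitz $h$, let $b_i=\lfloor mh(x_i)+\frac12\rfloor$. We have $m|h(x_i)-h(x_j)|\le k_{ij}$, and $k_{ij}$ is an integer, so $|b_i-b_j|\le k_{ij}$. Also $|b_i/m-h(x_i)|\le1/(2m)$. Hence $\hat\Phi_\lambda(h)\le V+\zeta=U$. By Theorem 3.2(iv), $\hat S_\lambda\le U$.

Conversely, $g(x)=\min_j\{a_j/m+L_h\rho(x,x_j)\}$ is $L_h$-Lipschitz, and so is $\hat h$. From $a_j\ge a_i-mL_h\rho(x_i,x_j)-1$ we get
$$\frac{a_i-1}m\le g(x_i)\le\frac{a_i}m.$$
Hence $|\hat h(x_i)-a_i/m|\le1/(2m)$, and $\hat\Phi_\lambda(\hat h)\ge V-\zeta=U-2\zeta$. Finally, $\hat\Phi_\lambda(\hat h)\le\hat S_\lambda$ by Theorem 3.2(i). Each node has at most $n$ outgoing arcs, which gives the size bound. ∎

### B.4 Proof of Proposition 5.1

In both domains let $X=\eta Y$. A 1-Lipschitz $h$ then satisfies $|h(X)-h(0)|\le\eta$. Its error gap is within $2L'_\ell\eta$ of the gap of the constant hypothesis $h(0)$. By Theorem 3.2(iv), $S_1$ is therefore at most the largest gap of a constant hypothesis plus $2L'_\ell\eta$. On the other hand, taking $t=t'=y$ shows that $c_\ell\ge\ell(y',y)$ for both losses.

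**Part (i).** Take $\eta=1/(4m^2)$. The source label is uniform on the points $y_j=(2j-1)/(2m)$, $1\le j\le m$. The target label is distributed as a source label plus an independent fair sign times $1/(2m)$. A constant $t$ has gap
$$\frac1m\sum_j\Big(\frac1{2m}-|t-y_j|\Big)_+\le\frac1{2m^2}.$$
Since $L'_\ell=1$, we get $S_1\le1/m^2$. Every source label is at distance at least $1/(2m)$ from every target label, so $W_\ell\ge1/(2m)$.

**Part (ii).** The source label is $0$ or $2/3$, with probabilities $1/4$ and $3/4$. The target label is $1/3$ or $1$, with probabilities $3/4$ and $1/4$. Both have mean $1/2$ and second moment $1/3$, so every constant hypothesis has gap zero. Since $L'_\ell=2$, we get $S_1\le4\eta$. Source and target labels differ by at least $1/3$, so $W_\ell\ge1/9$. ∎
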